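# Structure constraints for functional networks beyond trees: feedback, representation and minimal test sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Hidden modules of a system leave a trace in its input-output function: the ratio of two partial derivatives does not depend on a third input. Schuppert's Structure-Constraint Theorem relates these constraints to the topology of a network that is known to be a tree. We extend it, for generic node functions, to all networks with scalar signals and one output, allowing shared signals and feedback at a regular stationary state. We also prove a converse in which no network is given. Every $C^2$ function with non-vanishing first derivatives that satisfies an explicit non-degeneracy condition is locally computed by a canonical network whose topology accounts for exactly its constraints. For these functions, the implications between constraints are those between rooted triples in phylogenetics. Finally, for $C^3$ functions with non-vanishing first derivatives that are nowhere additive in any pair of inputs, $n-2$ constraints decide local computability by a given binary tree with $n$ inputs. This number is optimal. The earlier bound is $\binom{n-1}{2}$, and without non-additivity quadratically many constraints are necessary.

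## 1 Introduction

In screening experiments on cells or chemical processes, many inputs can be varied and a readout can be measured, while the intermediate signals remain hidden. A functional network describes such a system by a directed graph with an unknown function at each node. If the graph is a known tree, the node functions can be identified locally from data near a low-dimensional set [2]. This makes it valuable to infer the graph from the input-output function $y(x_1,\dots,x_n)$.

Schuppert [1] approached this problem through the equations

$$y_i\,y_{jk}-y_j\,y_{ik}=0, \tag{1}$$

where subscripts denote partial derivatives. His Structure-Constraint Theorem asserts that, in a tree, (1) holds exactly when the paths from $x_i$ and $x_j$ merge before they meet the path from $x_k$.

The test (1) goes back to Leontief [3], and a theory of nested and recursive aggregates has grown from it in economics [4, 5]. Farhoodi, Filom, Jones and Kording [6] and Filom, Kording and Farhoodi [7] proved that a function with non-vanishing first derivatives which satisfies all constraints of a tree is locally computed by that tree. For binary trees, [6] reduces the $\binom n3$ constraints to $\binom{n-1}{2}$. Some particular architectures with repeated inputs are characterized in [7] by equations of higher order.

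Three questions remain. What do the constraints say about a system that is not a tree? Which constraints follow from others? How many have to be tested? They matter because [1] names the restriction to trees, and the difficulty of estimating (1) from data, as the drawbacks of the method.

We first give a graph criterion for (1) that is exact for generic node functions on every network, with or without feedback. It is similar in spirit to the criteria for vanishing minors in graphical models [8, 9]. Our main result is its converse: every non-degenerate function is locally computed by a network that explains exactly the constraints it satisfies (Theorem 1).

We then determine all implications between constraints for non-degenerate functions (Theorem 2). Under a weaker non-additivity assumption on $C^3$ functions, we find the least number of constraints that certify a tree (Theorem 3). The combinatorial counterparts of these two theorems are known in phylogenetics [12–16], where the existence of a tree is assumed. Here the inferences are proved for solutions of the differential equations, which need not come from a tree.

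## 2 Re-engineering of functional networks with arbitrary structure

Let $n\ge3$, let $N=\{1,\dots,n\}$, and let $\Omega\subseteq\mathbb R^n$ be an open box. A function $y\in C^2(\Omega)$ is called *monotone* if none of its first partial derivatives has a zero. Subscripts on $y$, $\alpha$ and $\beta$ always denote derivatives.

**Definition 1** For distinct $i,j,k\in N$, the *constraint* $ij|k=ji|k$ is equation (1). For monotone $y$ it says that $y_i/y_j$ is independent of $x_k$. We write $R(y)$ for the set of constraints that hold throughout $\Omega$. A symbol with a repeated index, such as $ij|i$, belongs to no set of constraints.

A monotone function is *admissible* if every constraint that holds on some open sub-box holds on $\Omega$.

Monotone analytic functions are admissible. An arbitrary monotone function is admissible near each point outside the boundaries of the zero sets of (1), hence near each point of an open dense set.

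Every set $R(y)$ is *transitive*:

$$ij|k,\quad jm|k,\quad i\ne m\quad\Longrightarrow\quad im|k. \tag{2}$$

The decisive property will be the following *exchange rule*, in which the two premises may share indices:

$$ij|k,\quad pq|l,\quad i\ne p\quad\Longrightarrow\quad pq|k\ \text{ or }\ ij|p\ \text{ or }\ ip|l. \tag{3}$$

Its case $p=j$ is the *nesting rule*

$$ij|k,\quad jq|l\quad\Longrightarrow\quad jq|k\ \text{ or }\ ij|l. \tag{4}$$

These rules can fail. For example, $x_1+x_2+x_3$ satisfies $12|3$ and $23|1$, contrary to (4). We will show that every failure is caused by a ratio of derivatives of the following special form.

**Definition 2** For $k\ne l$, a function $\rho$ on $\Omega$ is *exceptional in $(x_k,x_l)$* if on some open sub-box

$$\rho=\frac{b_1+a_0b_2}{a_1+b_0a_2}, \tag{5}$$

where the denominator has no zero, $a_0,a_1,a_2$ are independent of $x_k$, and $b_0,b_1,b_2$ are independent of $x_l$.

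A monotone function $y$ is *non-degenerate* if, for all $i\ne j$ and $k\ne l$, the ratio $y_i/y_j$ is exceptional in $(x_k,x_l)$ only when $ij|k\in R(y)$ or $ij|l\in R(y)$.

On each $(x_k,x_l)$-plane, (5) describes a function of two variables by six functions of one variable. Products $a_0b_2$ are exceptional, and so are functions independent of $x_k$. Taking $l=i$ therefore shows that non-degenerate functions are admissible.

We will use one identity repeatedly. For $i\ne j$ and $p\ne q$, put $\alpha=y_j/y_i$ and $\beta=y_q/y_p$. The quotient rule gives

$$H_{ij,pq}:=y_{jq}-\alpha y_{iq}-\beta y_{jp}+\alpha\beta y_{ip}
=y_i(\alpha_q-\beta\alpha_p)=y_p(\beta_j-\alpha\beta_i). \tag{6}$$

## 3 First step: modelling of networks with shared signals and feedback

A *network* $S$ is a finite directed graph without self-loops. Its vertices are the *inputs* $1,\dots,n$, which have no incoming edges, and the *nodes*, which have at least one. One node $o$ is the *output*, and every vertex has a directed path to $o$. Cycles are allowed. We say that $v$ *reaches* $w$ if there is a directed path from $v$ to $w$, possibly of length zero.

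Each node $v$ carries a real $C^2$ function $f_v$. The stationary states are the solutions of

$$u_i=x_i\quad(i\in N),\qquad u_v=f_v(u_w:w\to v)\quad(v\text{ a node}). \tag{7}$$

Let $J_{vw}=\partial f_v/\partial u_w$, with zero rows at the inputs, and let $M=I-J$. The network *computes* $y$ on a box if (7) has a $C^2$ solution $u(x)$ with $u_o=y$ that is *regular*, meaning that $M$ is invertible along it. Regularity is automatic without cycles. Differentiating (7) gives $\partial_iu=M^{-1}e_i$.

To define genericity, translate the operating point to $u=0$, so that $f_v(0)=0$. A statement holds for *generic node functions* if there is a non-zero polynomial in finitely many derivatives of the $f_v$ at $0$ with the following property: for all $C^\infty$ node functions at which the polynomial does not vanish, the statement holds on some box around $0$.

A vertex $w$ is a *gate* of $v$ if every path from $v$ to $o$ contains $w$. Gates are the post-dominators of flow graph theory [10], and correspond to stable ancestors in phylogenetic networks [11]. A gate of a gate of $v$ is a gate of $v$. If two gates of $v$ lie on a path from $v$ to $o$, the later one is a gate of the earlier one, since otherwise it could be bypassed. Two distinct vertices cannot be gates of each other, as a shortest path to $o$ shows. Hence the gates of $v$ occur in the same order on all paths to $o$.

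**Definition 3** The *root* $T_{ij}$ of two inputs is their first common gate. Put

$$R(S)=\{\,ij|k:\ k\text{ does not reach }T_{ij}\,\}.$$

Equivalently, $ij|k\in R(S)$ if $k$ fails to reach some common gate of $i$ and $j$.

**Theorem 1 (General Structure-Constraint Theorem)**

(a) *If a network $S$ computes a monotone function $y$, then $R(S)\subseteq R(y)$. For generic node functions, $S$ computes a non-degenerate function with $R(y)=R(S)$.*

(b) *A set $R$ of constraints equals $R(S)$ for some network if and only if it satisfies (2) and (3). In that case $R=R(S_R)$ for a canonical network $S_R$ with at most $n-1$ nodes.*

(c) *If $y$ is admissible and $R(y)$ satisfies (3), then $S_{R(y)}$ computes $y$ near every point of $\Omega$.*

(d) *Every non-degenerate function $y$ satisfies the hypotheses of (c). It is therefore computed, near every point, by a network in which the following are equivalent for all distinct $i,j,k$:*

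*(i) $y_iy_{jk}-y_jy_{ik}=0$ identically;*

*(ii) the input $k$ does not reach the root $T_{ij}$.*

**Remark** In a tree, (ii) is the rank condition of [1]. The implication from (i) to (ii) is stated there without a genericity assumption, but one is needed: $(x_1+x_2)+x_3$ satisfies all three constraints. Part (a) supplies this assumption and removes the restriction to trees. Parts (c) and (d) do not assume any network. By (b), the exchange rule in (c) is also necessary.

**Proof of (a)** *The inclusion.* Suppose $k$ does not reach $w=T_{ij}$. Let $U$ be the set of vertices that reach $w$. No edge enters $U$ from outside, so $M$ is block triangular and $M_{UU}$ is invertible. Since $k\notin U$, the states of the vertices in $U$ are independent of $x_k$.

Let $W\subseteq U$ consist of the vertices that have $w$ as a gate. It contains $i$, $j$ and $w$. A vertex $v\in W\setminus\{w\}$ differs from $o$, and all its successors lie in $W$. The corresponding $|W|-1$ columns of $M$ are therefore supported in $W$. They are linearly independent, and their entries are independent of $x_k$.

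The row vector $\lambda=e_o^{\mathsf T}M^{-1}$ annihilates these columns. Its restriction to $W$ thus lies on a line that is independent of $x_k$. Hence $y_i/y_j=\lambda_i/\lambda_j$ is independent of $x_k$.

*Reduction of genericity to examples.* Each derivative of $y$ at $0$ is a rational function of finitely many derivatives of the node functions. Linear node functions with small positive coefficients show that $\det M(0)$ and the $y_m(0)$ are generically non-zero.

Fix $i\ne j$ and $k\ne l$ such that both $k$ and $l$ reach $w=T_{ij}$. We show that $\rho=y_i/y_j$ is generically not exceptional in $(x_k,x_l)$. This suffices: there are finitely many such quadruples, the case $l=i$ gives $R(y)\subseteq R(S)$, and all cases together give non-degeneracy.

On a $7\times7$ grid in an $(x_k,x_l)$-plane, the 49 values of (5) are rational functions of 42 numbers. They are algebraically dependent, so some fixed non-zero polynomial $\Delta$ vanishes on all such matrices of values. For $s,t\in\mathbb R^7$ put

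$$G(x;s,t)=\Delta\Big(\big(\rho(x+s_\mu e_k+t_\nu e_l)\big)_{\mu,\nu}\Big).$$

If (5) holds around $x$, all derivatives of $G$ with respect to $(s,t)$ vanish at $(x;0,0)$. By continuity, one non-zero such derivative at $(0;0,0)$ excludes (5) on every sub-box of some box around $0$. Each of these derivatives is a rational function of finitely many derivatives of the node functions. It is therefore enough to find one choice of node functions for which one of them is non-zero.

*Construction of the example.* No vertex other than $w$ meets all paths from $\{i,j\}$ to $w$, since it would be an earlier common gate. By Menger's theorem there are paths $P_i$ and $P_j$ from $i$ and $j$ to $w$ that meet only in $w$. Choose a path $P$ from $w$ to $o$. It meets $P_i\cup P_j$ only in $w$, because $w$ is a gate of both inputs.

Take linear node functions with coefficient $1$ on the edges of these three paths and $\varepsilon$ on all other edges. Let $\varrho(\gamma)$ be the value of $y_i/y_j$ when the coefficient of the last edge of $P_i$ is changed to $1+\gamma$. For $\varepsilon=0$, the matrix $J$ is nilpotent and $\varrho(\gamma)=1+\gamma$. Fix $\varepsilon>0$ so small that $\varrho'(0)\ne0$ and $M^{-1}=\sum_mJ^m$. Then $(M^{-1})_{vv'}>0$ whenever $v'$ reaches $v$.

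Let $z(x)$ be the vector of arguments of $f_w$ in this linear network. It is linear in $x$, and $z(e_k)$ and $z(e_l)$ are non-zero because $k$ and $l$ reach $w$. We can thus choose $s,t$ with $s_1=t_1=0$ such that the 49 points $z^{\mu\nu}=z(s_\mu e_k+t_\nu e_l)$ are distinct.

By Hermite interpolation there are polynomials $g_{\mu\nu}$ whose values and first derivatives vanish at all these points, with one exception: at $z^{\mu\nu}$, the derivative of $g_{\mu\nu}$ in the argument belonging to the last edge of $P_i$ is $1$. Since $\varrho'(0)\neq0$, there are arbitrarily small numbers $\gamma_{\mu\nu}$ with $\Delta\big((\varrho(\gamma_{\mu\nu}))_{\mu,\nu}\big)\ne0$.

Add $\sum\gamma_{\mu\nu}g_{\mu\nu}$ to $f_w$. Fix a ball around $0$ containing the grid. If the $\gamma_{\mu\nu}$ are small, the implicit function theorem gives a unique solution of (7) near the linear one on this ball. It is regular and analytic, and its output is monotone. At the grid points it equals the linear solution, and $\rho$ takes the values $\varrho(\gamma_{\mu\nu})$.

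Hence $G(0;\tau s,\tau t)$ is analytic for $\tau\in[0,1]$ and non-zero at $\tau=1$. It has a non-zero Taylor coefficient at $\tau=0$, as required. ∎

## 4 Second step: reconstruction of the topology from the constraints

A *hierarchy* is a family of non-empty subsets of $N$, called *blocks*, that contains $N$ and all singletons and in which any two blocks are nested or disjoint. Parents, children and siblings refer to the inclusion order.

For a block $A$ with $|A|\ge2$, let $\mathcal P(A)$ consist of the children of $A$ and the maximal blocks disjoint from $A$. This is a partition of $N$. Given a set $R$ of constraints, put

$$O(A)=\{k\notin A:\ ij|k\in R\text{ for all distinct }i,j\in A\}.$$

In particular, $O(\{i\})=N\setminus\{i\}$.

**Definition 4** The *network of a hierarchy and a set $R$* has the blocks as vertices, the singletons as inputs and $N$ as output. Its edges are

$$C\to A\qquad\text{for }|A|\ge2,\quad C\in\mathcal P(A),\quad C\not\subseteq O(A). \tag{8}$$

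Every child has an edge to its parent, and there are at most $n-1$ nodes.

If $R$ is transitive, then for each $k$ the relation "$i=j$ or $ij|k\in R$" is an equivalence relation on $N\setminus\{k\}$. We call its classes the *$k$-classes*.

**Lemma 1** *Let $R$ satisfy (2) and (3). Then the $k$-classes for all $k$, the singletons and $N$ form a hierarchy. Any two disjoint blocks $A,B$ satisfy*

$$B\subseteq O(A)\quad\text{or}\quad O(A)\subseteq O(B). \tag{9}$$

**Proof** Suppose that a $k$-class $A$ and an $l$-class $B$ have elements $j\in A\cap B$, $i\in A\setminus B$ and $q\in B\setminus A$. Then $ij|k$ and $jq|l$ belong to $R$. Rule (4) gives $q\in A$ or $i\in B$, a contradiction. So the family is a hierarchy.

For (9), suppose $p\in B\setminus O(A)$ and let $k\in O(A)$. If $B=\{p\}$, then $k\in O(B)$ because $k\ne p$. Otherwise $B$ is an $l$-class for some $l$. Choose distinct $i,j\in A$ with $ij|p\notin R$. Since $i\notin B$, also $ip|l\notin R$. For each $q\in B\setminus\{p\}$, rule (3) applied to $ij|k$ and $pq|l$ now gives $pq|k\in R$. Thus $k\notin B$, and $k\in O(B)$ by (2). ∎

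The *canonical network* $S_R$ is the network of this hierarchy and $R$.

**Proof of Theorem 1(b)** *Necessity.* Let $ij|k,\ jm|k\in R(S)$ with $i\ne m$. The roots $T_{ij}$ and $T_{jm}$ are gates of $j$. The later one is a common gate of $i$ and $m$ that $k$ does not reach. This proves (2).

Now let $ij|k,\ pq|l\in R(S)$ with $i\ne p$. There are three possibilities.

1. If $p$ does not reach $T_{ij}$, then $ij|p\in R(S)$.
2. If $T_{pq}$ reaches $T_{ij}$, then $k$ does not reach $T_{pq}$, so $pq|k\in R(S)$.
3. Otherwise there is a path from $p$ to $T_{ij}$, and it avoids $T_{pq}$. Every path from $T_{ij}$ to $o$ must then contain $T_{pq}$. Thus $T_{pq}$ is a common gate of $i$ and $p$, and $ip|l\in R(S)$.

This proves (3).

*Sufficiency.* Every edge $C\to A$ of $S_R$ satisfies

$$O(A)\subseteq O(C). \tag{10}$$

This is clear if $C$ is a child of $A$, and follows from (9) otherwise. As $k\notin O(\{k\})$, no input $k\in O(A)$ reaches the node $A$. Conversely, if $k\notin O(A)$, then the block $C\in\mathcal P(A)$ containing $k$ is reached by $k$ and has an edge to $A$. Hence $k$ reaches $A$ if and only if $k\notin O(A)$.

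Next, an edge leaving a block $C$ ends in a block contained in the parent of $C$. Indeed, if $C$ is a maximal block disjoint from $A'$, then its parent meets $A'$ without being contained in it, and so contains $A'$. It follows that every block is a gate of its elements. The chains of parents starting at $i$ and $j$ first meet in the smallest block $A$ containing both, so $T_{ij}=A$.

Therefore $ij|k\in R(S_R)$ if and only if $k\in O(A)$. This condition implies $ij|k\in R$. Conversely, if $ij|k\in R$, then the $k$-class containing $i$ and $j$ contains $A$, so $k\in O(A)$. ∎

## 5 Third step: reconstruction of the node functions

It remains to find signals on the edges of $S_R$. As in classical aggregation theory [3, 5], we measure a group of inputs by the value of a single input that has the same effect on the output. The point to prove is that the replacements of different groups are compatible.

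**Lemma 2** *Let $y$ be monotone. Suppose a hierarchy satisfies $H_{ij,pq}=0$ whenever the pairs $\{i,j\}$ and $\{p,q\}$ lie in two disjoint blocks. Then the network of this hierarchy and $R(y)$ computes $y$ near every point.*

**Proof** Translate the point to $0$. All statements below hold near $0$. For a block $A$ put $r=r(A)=\min A$. The implicit function theorem defines a $C^2$ function $u_A$ with $u_A(0)=0$ by

$$y(\pi_A(x))=y(x),\qquad \pi_A(x)=u_A(x)\,e_r+\sum_{m\notin A}x_me_m .$$

We have $u_{\{i\}}=x_i$. Consider the $C^1$ vector fields

$$X^A_j=\partial_j-(y_j/y_r)\,\partial_r,\qquad j\in A\setminus\{r\}.$$

They preserve $y$. Following them in turn for the times $-x_j$ leads from $x$ to $\pi_A(x)$.

Let $Z$ be a $C^1$ vector field that has no components in $A$ and commutes with every $X^A_j$. Its flow $\varphi$ commutes with their flows and preserves the times $-x_j$. Hence $\pi_A\circ\varphi=\varphi\circ\pi_A$. Comparing the $r$-th coordinates gives $u_A\circ\varphi=u_A$.

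This applies to $Z=\partial_k$ for $k\in O(A)$. It also applies to $Z=X^B_q$ for a block $B$ disjoint from $A$, because with $p=r(B)$ identity (6) gives

$$[X^A_j,X^B_q]=H_{rj,pq}\,\big(y_r^{-1}\partial_r-y_p^{-1}\partial_p\big)=0 .$$

We conclude that

$$\partial_ku_A=0\quad(k\in O(A)),\qquad u_A\circ\pi_B=u_A\quad(B\cap A=\emptyset). \tag{11}$$

The second equation also holds for $B\subseteq A$, since $\pi_B$ then preserves $y$ and the coordinates outside $A$.

Let $|A|\ge2$, and apply the maps $\pi_C$, $C\in\mathcal P(A)$, to $x$ one after another. The blocks $C$ are disjoint, so by (11) the resulting point is $\sum_Cu_C(x)e_{r(C)}$. Neither $u_A$ nor $y$ changes in the process. Thus

$$u_A(x)=f_A\big((u_C(x))_{C\in\mathcal P(A)}\big),\qquad f_A(z):=u_A\Big(\sum_Cz_Ce_{r(C)}\Big).$$

By (11), $f_A$ is independent of $z_C$ when $C\subseteq O(A)$. It therefore uses only the edges (8). At the output $N$, which has no outgoing edges, we use the same formula with $y$ in place of $u_N$.

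Finally, for $A\ne N$, the function $u_A$ vanishes whenever all coordinates in $A$ vanish. So at $0$ the derivatives of $f_A$ with respect to all arguments other than its children are zero. Hence $J(0)$ is nilpotent, and the solution is regular near $0$. ∎

**Proof of Theorem 1(c)** We check the hypothesis of Lemma 2 for the hierarchy of Lemma 1. Let $A\supseteq\{i,j\}$ and $B\supseteq\{p,q\}$ be disjoint blocks. If $B\subseteq O(A)$, then $\alpha_p=\alpha_q=0$ in (6), so $H_{ij,pq}=0$. The case $A\subseteq O(B)$ is symmetric.

Otherwise (9) gives $O(A)=O(B)$. The block $A$ is a $k$-class for some $k$, and $k\in O(A)=O(B)$. Thus $\alpha$, $\beta$ and their first derivatives are independent of $x_k$. If $H_{ij,pq}$ were non-zero somewhere, (6) would make $y_i/y_p$ independent of $x_k$ on a sub-box. Admissibility would give $ip|k\in R(y)$ and hence $p\in A$, a contradiction. ∎

**Proof of Theorem 1(d)** Admissibility was noted after Definition 2. All constraints below refer to $R(y)$.

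We first prove (4). Let $ij|k$ and $jq|l$ hold. We may assume $k\ne l$ and $q\ne i$. The product $y_i/y_q=(y_i/y_j)(y_j/y_q)$ is exceptional in $(x_k,x_l)$, so $iq|k$ or $iq|l$ holds. Transitivity gives $jq|k$ or $ij|l$.

Now suppose that $ij|k$ and $pq|l$ hold, that $i\ne p$, and that all three conclusions of (3) fail. Then $k\ne l$. Moreover $ip|k$ fails, since otherwise (4) would give $pq|k$ or $ip|l$. In particular $p\ne j$. By non-degeneracy, $y_i/y_p$ is not exceptional in $(x_k,x_l)$.

In (6), $\alpha$ is independent of $x_k$ and $\beta$ is independent of $x_l$. Wherever $H_{ij,pq}\ne0$ we would have

$$\frac{y_i}{y_p}=\frac{\beta_j-\alpha\beta_i}{\alpha_q-\beta\alpha_p},$$

which has the form (5). Hence $H_{ij,pq}=0$ everywhere, that is,

$$\alpha_q=\beta\alpha_p .$$

The indices $i,j,p$ are distinct and $ij|p$ fails. By admissibility, $\alpha_p\ne0$ on a dense set, and therefore $\alpha_q\ne0$ there too. As $\alpha_k=0$, it follows that $k\notin\{p,q\}$. Both $\alpha_p$ and $\alpha_q$ are independent of $x_k$, so $\beta_k\alpha_p=0$. Thus $\beta_k=0$ and $pq|k$ holds, a contradiction. ∎

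The proofs give the following procedure for admissible functions.

**Algorithm 1** Reconstruction without a tree hypothesis:

i. Determine $R(y)$ and check (3). If it fails, no network has exactly these constraints.

ii. Form the hierarchy of the $k$-classes and compute the sets $O(A)$.

iii. Insert the edges (8).

iv. Choose an operating point and obtain the node functions from Lemma 2.

Feedback cannot be omitted from Theorem 1, and the need for it can be read from five inputs.

**Corollary 1 (Detection of feedback)** *Let $y$ satisfy the hypotheses of Theorem 1(c). An acyclic network $S$ with $R(S)=R(y)$ computes $y$ locally if and only if there are no distinct $i,j,p,q,k$ with*

$$ij|k,\ pq|k\in R(y),\qquad ip|k,\ ij|p,\ pq|i\notin R(y). \tag{12}$$

**Proof** Suppose (12) holds and $R(S)=R(y)$. In the proof of necessity in Theorem 1(b), with $l=k$, only the second possibility remains. So $T_{pq}$ reaches $T_{ij}$, and by symmetry $T_{ij}$ reaches $T_{pq}$. The two roots differ because $ip|k\notin R(S)$. Hence $S$ has a cycle.

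Conversely, suppose $S_{R(y)}$ has a cycle. By (10), all blocks on it have the same set $O$. The cycle contains an edge that does not lead from a child to its parent. This gives disjoint blocks $A,B$, each with at least two elements, such that $O(A)=O(B)$.

Let $A$ be a $k$-class, and choose $i\in A$ and $p\in B$. Since $p\notin O(B)=O(A)$, transitivity gives $j\in A\setminus\{i\}$ with $ij|p\notin R(y)$. Likewise there is $q\in B\setminus\{p\}$ with $pq|i\notin R(y)$. These indices satisfy (12). ∎

**Notes**

a. The network $u=f(x_1,x_2,v)$, $v=g(x_3,x_4,u)$, $y=h(u,v,x_5)$ has the constraint set $\{12|5,\ 34|5\}$, which satisfies (12). For generic $f,g,h$, no feed-forward network explains both constraints of this function.

b. Genuine quotients of the form (5) do occur as obstructions. On the positive orthant of $\mathbb R^6$ put $t=x_3$, $s=x_6$, $h=\sqrt{2(x_1+x_4)}$, $g=\sqrt{2(x_2+x_5+h)}$ and

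$$y=g+s(x_5+h)+t(x_2+h)+st\,(gh+sx_1+tx_4).$$

Differentiation gives

$$\frac{y_1}{y_2}=\frac{1+sg}{h},\qquad \frac{y_4}{y_5}=\frac{1+tg}{h},\qquad \frac{y_2}{y_5}=\frac{1+tg+sth}{1+sg+sth}.$$

Thus $21|3$ and $54|6$ hold, while $54|3$, $21|5$ and $25|6$ fail, so (3) is violated. The ratio $y_2/y_5$ is not a product $a_0b_2$, since the mixed derivative of its logarithm in $s$ and $t$ is non-zero for $s\ne t$.

## 6 Re-engineering from incomplete sets of constraints

Each constraint is an identity between functions, and testing it is costly. We therefore ask what follows when only some constraints have been verified.

A *tree* $\mathcal T$ is the network formed by a hierarchy and its edges from children to parents. Thus $ij|k\in R(\mathcal T)$ if and only if some block contains $i$ and $j$ but not $k$. In phylogenetic terms, $R(\mathcal T)$ is the set of rooted triples displayed by $\mathcal T$. A *solution* of a set $Q$ of constraints is a monotone function $y$ on some box with $Q\subseteq R(y)$.

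## 7 First step: identifying the implied constraints

**Theorem 2 (Complete inference)** *Let $Q$ be a set of constraints.*

(a) *$Q$ has a non-degenerate solution if and only if $Q\subseteq R(\mathcal T)$ for some tree $\mathcal T$.*

(b) *A constraint holds for all non-degenerate solutions of $Q$ if and only if it belongs to $R(\mathcal T)$ for every tree with $Q\subseteq R(\mathcal T)$.*

**Remark** The tree conditions in (a) and (b) can be decided in polynomial time, by the algorithms of Aho, Sagiv, Szymanski and Ullman [12] and of Bryant and Steel [13], respectively. These algorithms therefore decide solvability and implication for systems of the nonlinear equations (1) within the class of non-degenerate functions.

**Proof** By Theorem 1(a), every $R(\mathcal T)$ is the constraint set of a non-degenerate function. It remains to show that, for non-degenerate $y$, the set $R=R(y)$ is an intersection of a non-empty family of sets $R(\mathcal T)$.

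By Theorem 1(d), the hierarchy of Lemma 1 exists. Its tree $\mathcal T_0$ satisfies $R\subseteq R(\mathcal T_0)$. Let $ij|k\in R(\mathcal T_0)\setminus R$, and let $A$ be the smallest block containing $i$ and $j$. Then $k\notin A\cup O(A)$. So the block $C\in\mathcal P(A)$ containing $k$ is disjoint from $A$, and $C\to A$ is an edge of $S_R$.

In $\mathcal T_0$, replace the edge leaving $C$ by $C\to A$. Every vertex still reaches $N$, because $C$ is not on the chain of parents of $A$. The resulting network $S'$ arises from $S_R$ by deleting edges. This preserves gates and creates no paths, so $R\subseteq R(S')$. In $S'$ the root of $i$ and $j$ is still $A$, and $k$ reaches it. Hence $ij|k\notin R(S')$.

If the former parent of $C$ has only one incoming edge left, contract that edge. This does not change the constraints and leaves a tree. ∎

## 8 Second step: minimal test sets for trees

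To certify a prescribed tree, a much simpler hypothesis than non-degeneracy is enough.

**Definition 5** A monotone $C^3$ function is *non-additive* if, for each $i\ne j$, the function $\partial_i\partial_j\log|y_i/y_j|$ does not vanish identically on any non-empty open set.

Identical vanishing of this expression is the classical criterion for $y$ to have locally the form $\phi(a(x_i)+b(x_j))$ when the other inputs are fixed [17]. For analytic $y$, one non-zero value for each pair proves non-additivity. Every non-degenerate $C^3$ function is non-additive, since vanishing on a box would make $y_i/y_j$ a product that is exceptional in $(x_i,x_j)$. In particular, the generic function of every network is non-additive.

**Definition 6** Let $\mathcal T$ be a tree. Write $d_A$ for the number of children of a block $A$, and $A^+$ for its parent. A *test set* is formed as follows. For each ordered pair $(A,B)$ of distinct siblings with $|A|\ge2$, choose any $b\in B$ and any indices $a_1,\dots,a_{d_A}$, one from each child of $A$, and include

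$$a_1a_2|b,\quad\dots,\quad a_1a_{d_A}|b .$$

The size of a test set is

$$m(\mathcal T)=\sum_{A\ne N,\ |A|\ge2}(d_A-1)(d_{A^+}-1).$$

For a binary tree, $m(\mathcal T)=n-2$.

**Theorem 3 (Minimal test sets)** *Let $\mathcal T$ be a tree.*

(a) *A non-additive function that satisfies one test set satisfies all of $R(\mathcal T)$, and $\mathcal T$ computes it near every point. If $\mathcal T$ is binary, the function satisfies no further constraints.*

(b) *Every $Q\subseteq R(\mathcal T)$ with $|Q|<m(\mathcal T)$ has a non-additive analytic solution that $\mathcal T$ computes on no open box.*

(c) *If $\mathcal T$ is binary, every $Q\subseteq R(\mathcal T)$ with $|Q|<n(n-2)/4$ has a polynomial solution, not required to be non-additive, that $\mathcal T$ computes on no open box.*

**Remark** The numbers $n-2$ and $m(\mathcal T)$ are known as the numbers of rooted triples needed to identify a tree among trees [14–16]. The new assertion is that so few equations force an otherwise arbitrary non-additive function to be a tree function. Implications (b) and (c) of the next lemma are likewise familiar rules for rooted triples [13], proved here for functions.

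**Lemma 3** *Let $y$ be non-additive. In each statement, let the indices be distinct.*

(a) *$ij|k$ and $ik|j$ do not both hold.*

(b) *$ij|k$ and $ik|l$ imply $ij|l$.*

(c) *$ij|p$ and $pq|i$ imply $ij|q$.*

**Proof** Assume $ij|k$, and put $\alpha=y_j/y_i$ and $\beta=y_k/y_i$. Since $\alpha_k=0$, identity (6) with $(p,q)=(i,k)$ becomes

$$\beta_j=\alpha\beta_i-\beta\alpha_i. \tag{13}$$

If $ik|j$ holds, then $\beta_i/\beta=\alpha_i/\alpha$ is independent of $x_k$. This means $\partial_k\partial_i\log|\beta|=0$, contrary to non-additivity.

If $ik|l$ holds, differentiating (13) with respect to $x_l$ gives $\alpha_l\beta_i=\beta\alpha_{il}$. On the open set where $\alpha_l\ne0$, the function $\beta_i/\beta=\alpha_{il}/\alpha_l$ has zero derivative in $x_k$. This set must therefore be empty, which proves (b).

For (c), put $\alpha=y_j/y_i$ and $\beta=y_q/y_p$. Now $\alpha_p=\beta_i=0$, and (6) gives $y_i\alpha_q=y_p\beta_j$. Where $\alpha_q\ne0$,

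$$\log|y_i/y_p|=\log|\beta_j|-\log|\alpha_q|.$$

The first term on the right is independent of $x_i$, and the second is independent of $x_p$. Non-additivity forces $\alpha_q=0$ everywhere. ∎

**Proof of Theorem 3** (a) Define $O(A)$ from $R(y)$. We show that $B\subseteq O(A)$ for all distinct siblings $A,B$, by induction on the size of their parent. We may assume $|A|\ge2$.

Let $b,a_1,\dots,a_{d_A}$ be the indices chosen for $(A,B)$. Transitivity gives $a_\mu a_\nu|b$ for all $\mu\ne\nu$. Let $j\ne a_\mu$ belong to the same child of $A$ as $a_\mu$, and choose $\nu\ne\mu$. The induction hypothesis gives $a_\mu j|a_\nu$, and Lemma 3(b) gives $a_\mu j|b$. By transitivity, $b\in O(A)$.

If $|B|=1$, the induction step is complete. Otherwise the same argument for $(B,A)$ gives an index $a\in A\cap O(B)$. For $j\in A\setminus\{a\}$ and $q\in B\setminus\{b\}$ we then have $aj|b$ and $bq|a$. Lemma 3(c) gives $aj|q$, and transitivity gives $B\subseteq O(A)$.

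Every input outside a block $A$ lies in a sibling of some block containing $A$. Hence $O(A)=N\setminus A$ for all blocks, which means $R(\mathcal T)\subseteq R(y)$. By (6), the hypothesis of Lemma 2 holds, and the network in that lemma is $\mathcal T$ itself.

A binary tree has one constraint on every three inputs. Lemma 3(a) allows at most one, so in this case $R(y)=R(\mathcal T)$.

(b) For each pair $(A,B)$ in Definition 6, form a graph on the children of $A$. Join two children if $Q$ contains some $ij|k$ with $i$ in one, $j$ in the other and $k\in B$. Each constraint contributes at most one edge to at most one graph. Since $|Q|<m(\mathcal T)$, one graph has fewer than $d_A-1$ edges and is disconnected.

For this pair, split $A$ into non-empty unions of children $A_1,A_2$ with no edge between them. Remove $A$ from the hierarchy and add $A_1$, $A_2$ and $A\cup B$. This gives a tree $\mathcal T'$.

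Let $ij|k\in Q$. If the smallest block of $\mathcal T$ containing $i,j$ is not $A$, that block survives and excludes $k$. If it is $A$ and $k\notin B$, then $A\cup B$ excludes $k$. If it is $A$ and $k\in B$, then $i,j$ lie together in $A_1$ or in $A_2$. Thus $Q\subseteq R(\mathcal T')$.

A constraint $ij|k$ with $i\in A_1$, $j\in A_2$ and $k\in B$ lies in $R(\mathcal T)\setminus R(\mathcal T')$. By Theorem 1(a), generic polynomial node functions of sufficiently high degree on $\mathcal T'$ give a non-additive solution of $Q$ that violates this constraint on every sub-box.

(c) Say that $ij|k$ *covers* the pairs $\{i,k\}$ and $\{j,k\}$. At most $n/2$ pairs are blocks, and

$$2|Q|<\binom n2-\frac n2 .$$

So some pair $\{a,b\}$ is neither a block nor covered by $Q$. The function $y=x_1+\dots+x_n+x_ax_b$ is monotone near $0$. It satisfies each $ij|k\in Q$, because $y_{ik}=y_{jk}=0$.

The smallest block containing $a$ and $b$ has two children, and they are not both singletons. After exchanging $a$ and $b$ if necessary, there is thus a constraint $aj|b\in R(\mathcal T)$. It fails everywhere, since $y_ay_{jb}-y_jy_{ab}=-1$. ∎

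## 9 Conclusion

For non-degenerate functions, the structure constraints determine a canonical network that computes the function locally, whether or not the system is a tree. They show when feedback is needed to explain the response, and their implications can be decided by the algorithms for rooted triples. For non-additive functions, a prescribed binary tree is certified by $n-2$ equations, and by no fewer.

The representations obtained here are local, and the results concern exact identities. They provide no error bounds for noisy data. We also leave open whether Theorem 2 remains true when non-degeneracy is weakened to non-additivity.
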